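# A Short Proof of the Intersection Hypergraph Theorem for the High-Order Boltzmann Machine

Claude

*Autonomous unpublished manuscript*

***Abstract*— The connections of a high-order Boltzmann machine can be chosen from the Markov network of a positive distribution, or by intersecting the hypergraphs of its Bayesian networks. Albizuri, d'Anjou, Graña, and Larrañaga showed, by means of triangulations, join trees, and d-separation, that this intersection is contained in the hypergraph of the Markov network. We give a proof of a few lines that uses none of these tools: if two variables are not adjacent in the Markov network, placing one of them last in the ordering removes every connection that contains both. In particular, the $N$ cyclic shifts of one ordering are enough. We also recover the original bound on the number of networks, show that $\lfloor N/2\rfloor$ networks always suffice and are sometimes necessary, and prove the accompanying theorem on minimum connectivity directly.**

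***Index Terms*— Bayesian networks, Boltzmann machines, hypergraphs, independence maps, Markov networks.**

## I. Introduction

The Boltzmann machine [1] is a stochastic network that models a probability distribution on binary variables. In the high-order Boltzmann machine (HOBM) [11] a connection may join any number of units, so its structure is a hypergraph. This hypergraph has to be chosen before the weights are learned.

Albizuri *et al.* [2] proposed to read it from independence maps, for which the books of Pearl [7] and Lauritzen [5] are standard references. The Markov network of the distribution gives one hypergraph, and each ordering of the $N$ variables gives another through its Bayesian network. Their main result [2, Theorem 4] is that the intersection of the latter hypergraphs is contained in the former. Their proof triangulates the Markov network by adding $q$ edges, and triangulates again for each added edge. It then directs the $q+1$ chordal graphs along join trees and verifies by d-separation that the results are independence maps. We know of no other published proof.

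In this paper we prove the theorem by looking only at the last variable of an ordering. The closest earlier idea is due to Verma and Pearl [12, Theorem 3], who display a prescribed conditional independence in a directed graph by placing the variables on one side of it after the other variables involved. It is also well known that a variable depends on all the others only through its neighbors in the Markov network [7]. Our observation is that this choice of ordering, applied to one missing edge at a time, gives the whole theorem straight from the definitions.

Section II recalls the HOBM. Sections III and IV define the hypergraphs of the Markov and Bayesian networks. The proof of the theorem is Section V-A, and it does not depend on anything that follows it. Sections V-B and V-C treat the number of networks and the minimum connectivity, and Section VI concludes.

## II. The HOBM and Its Hypergraph

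Let $V=\{1,\dots,N\}$. A *connection* is a nonempty subset of $V$, and a *hypergraph* is a set of connections. An HOBM with hypergraph $L$ represents the distributions

$$\frac1Z\exp\sum_{\lambda\in L}w_\lambda\prod_{i\in\lambda}x_i .$$

Throughout the paper $P$ is a positive distribution of variables $X_1,\dots,X_N$ on $\{0,1\}^N$. The function $\ln P$ has a unique multilinear expansion. Given a factorization of $P$, each monomial of this expansion lies within the variables of some factor. Hence the machine needs only the connections allowed by all the known factorizations, which is the reason for intersecting hypergraphs [2].

For $A\subseteq V$ we write $X_A$ for the variables indexed by $A$, and $x_A$ for their values. Since $P$ is positive, all conditional probabilities are defined. For $F\subseteq A$ and $j\notin A$, the conditional independence $X_j\perp\!\!\!\perp X_{A-F}\mid X_F$ means that $P(x_j\mid x_A)=P(x_j\mid x_F)$. The right side is a weighted average of the left side over $x_{A-F}$, so

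$$X_j\perp\!\!\!\perp X_{A-F}\mid X_F\iff P(x_j\mid x_A)\text{ does not depend on }x_{A-F}.\tag{1}$$

## III. Hypergraph of the Markov Network

An undirected graph on $V$ is an *independence map* (I-map) of $P$ if $X_A$ and $X_B$ are independent given $X_C$ whenever $A,B,C$ are disjoint and every path from $A$ to $B$ meets $C$. The *Markov network* $G_0$ is the minimal I-map. Pearl and Paz [8], [7] showed that for positive $P$ it is unique, and that for $i\ne j$

$$i,j\text{ are nonadjacent in }G_0\iff P(x_j\mid x_{V-\{j\}})\text{ does not depend on }x_i.\tag{2}$$

The main theorem needs only the implication from left to right. It holds in any I-map by (1), since two nonadjacent vertices are separated by the remaining ones.

For a graph $G$ on $V$, let $L_G$ consist of the connections whose vertices are pairwise adjacent in $G$. The *hypergraph of the Markov network* is $L_{G_0}$.

As an example, take $P(x)\propto\exp(x_1x_2+x_2x_3+x_3x_4+x_4x_1)$. Here $G_0$ is a cycle of length four, and $L_{G_0}$ consists of its four vertices and four edges.

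## IV. Hypergraphs of the Bayesian Networks

Fix an ordering $\sigma$ of $V$, and let $A_j$ be the set of vertices that precede $j$. In the *Bayesian network* of $\sigma$, the *parents* of $j$ form a minimal set $F\subseteq A_j$ such that

$$X_j\perp\!\!\!\perp X_{A_j-F}\mid X_F.\tag{3}$$

These are the $N!$ networks considered in [2], also called boundary DAGs.

The minimal set can be written down. A function on a cube is unaffected by a group of coordinates exactly when it is unaffected by each of them, because they can be changed one at a time. By (1), then, $F$ satisfies (3) if and only if it contains

$$F_j=\{\,i\in A_j : P(x_j\mid x_{A_j})\text{ depends on }x_i\,\}.\tag{4}$$

So $F_j$ is the set of parents of $j$. This description is standard; see [9] and [4].

We call $\{j\}\cup F_j$ the *family* of $j$. The *hypergraph of the Bayesian network*, $L_\sigma$, consists of the connections contained in some family. The *intersection hypergraph* of a nonempty set $\Sigma$ of orderings is

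$$L_\Sigma=\bigcap_{\sigma\in\Sigma}L_\sigma .$$

In the example, the ordering $(1,3,2,4)$ has maximal families $\{1,2,3\}$ and $\{1,3,4\}$. The ordering $(2,4,1,3)$ has maximal families $\{1,2,4\}$ and $\{2,3,4\}$. Neither hypergraph is contained in $L_{G_0}$, but their intersection equals $L_{G_0}$.

## V. Comparison of the Intersection Hypergraphs with the Markov Network Hypergraph

### A. Containment in the Markov Network Hypergraph

*Lemma 1:* Let $i$ and $j$ be distinct nonadjacent vertices of $G_0$. If $j$ is last in $\sigma$, then no family of $\sigma$ contains both $i$ and $j$.

*Proof:* The last vertex is not a parent of any vertex, so the only family containing $j$ is its own. We have $A_j=V-\{j\}$, and by (2) the function $P(x_j\mid x_{V-\{j\}})$ does not depend on $x_i$. Hence $i\notin F_j$ by (4). $\square$

*Theorem 2:* For every positive distribution on $\{0,1\}^N$, the intersection hypergraph of all the Bayesian networks is contained in $L_{G_0}$. More precisely, $L_\Sigma\subseteq L_{G_0}$ whenever each vertex is last in some ordering of $\Sigma$, as happens for the $N$ cyclic shifts of any ordering.

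*Proof:* A connection $\lambda\notin L_{G_0}$ contains two nonadjacent vertices $i$ and $j$. Take $\sigma\in\Sigma$ ending in $j$. By Lemma 1, $\lambda\notin L_\sigma$. $\square$

This completes the proof of [2, Theorem 4].

### B. Reducing the Number of Bayesian Networks

The procedure of [2] reaches the containment with $q+1$ networks, a number that may be smaller or much larger than $N$. We now recover that bound and add two others.

We say that an ordering *splits* a pair of vertices if none of its families contains both. Thus $L_\Sigma\subseteq L_{G_0}$ if and only if every nonadjacent pair of $G_0$ is split by some ordering in $\Sigma$. Lemma 1 extends to several final vertices.

*Lemma 3:* Let $S$ be a set of pairwise nonadjacent vertices of $G_0$. An ordering whose last $|S|$ vertices are those of $S$ splits every nonadjacent pair that meets $S$.

*Proof:* Let $k\in S$, and let $\Gamma_k$ be its set of neighbors. These lie outside $S$, so $\Gamma_k\subseteq A_k$. By (2), $P(x_k\mid x_{V-\{k\}})$ is a function of $x_k$ and $x_{\Gamma_k}$ alone. Averaging over the variables after $k$ therefore leaves it unchanged, so it equals $P(x_k\mid x_{A_k})$. By (4), $F_k\subseteq\Gamma_k$.

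Now let $j\in S$. Every later vertex is in $S$ and is not adjacent to $j$, so it does not have $j$ as a parent. Hence $j$ lies only in its own family, which is contained in $\{j\}\cup\Gamma_j$. $\square$

*Theorem 4:* Let $N\ge2$. One can construct from $G_0$ a set $\Sigma$ with $L_\Sigma\subseteq L_{G_0}$ and with any one of the following bounds:

1) $|\Sigma|\le c$, given a proper coloring of $G_0$ with $c$ colors;
2) $|\Sigma|\le\lfloor N/2\rfloor$;
3) $|\Sigma|\le q+1$, given a chordal graph $G^*$ obtained by adding $q$ edges to $G_0$.

For every $N\ge 2$ some positive distribution requires $\lfloor N/2\rfloor$ orderings.

*Proof:* For 1), apply Lemma 3 to each color class.

For 2), any single ordering will do if $G_0$ is complete. Otherwise choose a maximal collection of disjoint nonadjacent pairs and apply Lemma 3 to each of them. By maximality, every nonadjacent pair meets a chosen pair.

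For 3), Proposition 7 in the Appendix gives one ordering that splits all the pairs that are nonadjacent in $G^*$. Lemma 1 gives one ordering for each of the $q$ remaining pairs.

For the last claim, let $H$ be the complete graph on $V$ with $\lfloor N/2\rfloor$ disjoint edges deleted. Let $P(x)\propto\exp\sum x_ix_j$, the sum being over the edges of $H$. The conditional log-odds of $X_j=1$ given the other variables is the sum of the $x_i$ over the neighbors of $j$ in $H$. Hence $G_0=H$ by (2). By (4), the family of the last vertex of any ordering contains every vertex except its one nonneighbor, if it has one. So each ordering splits at most one of the deleted pairs. $\square$

If $G_0$ is the complete bipartite graph $K_{n,n}$, for instance, two networks suffice. A triangulation must make one side complete, so in this case $q\ge n(n-1)/2$.

Bounds 1) and 2) have known counterparts in graph theory. McKee and Scheinerman [6] showed that a $c$-colorable graph is an intersection of $c$ chordal graphs. Roberts [10] obtained the bound $\lfloor N/2\rfloor$ for intersections of interval graphs, with the same extremal graph $H$.

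### C. Connectivity Common to All Intersection Hypergraphs

Let $G(L)$ be the graph in which two vertices are adjacent when some connection of $L$ contains both. The next statement is [2, Theorem 5 and Corollary 6]. It is obtained there from Möbius inversion and the factorization criterion for I-maps, but a cancellation is enough.

*Theorem 5:* For every nonempty set $\Sigma$ of orderings, each edge of $G_0$ is an edge of $G(L_\Sigma)$. If $L_\Sigma\subseteq L_{G_0}$, the two graphs are equal.

*Proof:* Suppose $\{i,j\}\notin L_\Sigma$, so that some $\sigma\in\Sigma$ splits this pair. By the chain rule and (3),

$$P(x)=\prod_{k\in V}P(x_k\mid x_{F_k})=f(x)\,g(x),$$

where $f$ collects the factors whose family contains $j$. Then $g$ does not involve $x_j$, and $f$ does not involve $x_i$. Therefore $P(x_j\mid x_{V-\{j\}})=f/\sum_{x_j}f$ does not depend on $x_i$, and $i,j$ are nonadjacent by (2). The second claim follows because $G(L_{G_0})=G_0$. $\square$

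## VI. Conclusion

We have derived the containment of the intersection hypergraph in the Markov network hypergraph from one fact: the last variable of an ordering shares a family only with its neighbors. The same fact, applied to several final variables, shows that the number of networks needed in the worst case is exactly $\lfloor N/2\rfloor$. The proof of the containment applies unchanged to positive distributions of variables with any finite ranges.

The networks selected here may differ from those selected in [2], although they carry the same guarantee. We have not addressed the question raised in [2] of selecting networks whose intersection equals that of all $N!$.

## Appendix
## An Ordering for a Chordal Graph

This appendix is used only for bound 3) of Theorem 4. Its results and arguments are classical (see [3], [5], [7]), and Proposition 7 is the existence statement behind [2, Theorem 3]. We include proofs for completeness. A graph is *chordal* if it has no chordless cycle of length at least four.

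*Lemma 6 (Dirac):* Every nonempty chordal graph has a vertex whose neighbors are pairwise adjacent.

*Proof:* We use induction on the number of vertices. The claim is clear for a complete graph. Otherwise choose a maximal nonempty connected set $C$ for which the set $R$ of vertices outside $C$ with no neighbor in $C$ is nonempty. Let $S$ be the set of remaining vertices. For $s\in S$ the set $C\cup\{s\}$ is connected, so by maximality $s$ is adjacent to all of $R$.

If $s,t\in S$ were nonadjacent, a shortest path from $s$ to $t$ with interior in $C$ would form, with any vertex of $R$, a chordless cycle of length at least four. So the vertices of $S$ are pairwise adjacent. By induction, some $r\in R$ has pairwise adjacent neighbors within $R$. Its other neighbors are the vertices of $S$, so $r$ is the required vertex. $\square$

*Proposition 7:* If a chordal graph $G^*$ on $V$ contains $G_0$, then $L_\sigma\subseteq L_{G^*}$ for some ordering $\sigma$.

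*Proof:* Fill the positions of $\sigma$ from last to first, each time removing from $G^*$ a vertex given by Lemma 6. For every $j$, the set $B_j$ of its earlier neighbors in $G^*$ then consists of pairwise adjacent vertices.

We claim that $B_j$ separates $j$ from $A_j-B_j$ in $G^*$. If not, take a shortest path from $j$ to $A_j-B_j$ that avoids $B_j$. It has an interior vertex, since its end is not a neighbor of $j$. By minimality all its interior vertices come after $j$. Let $k$ be the latest of them. The two neighbors of $k$ on the path lie in $B_k$, so they are adjacent and the path can be shortened, a contradiction.

The same separation holds in the subgraph $G_0$, which is an I-map. Hence $B_j$ satisfies (3), and $F_j\subseteq B_j$. Every family therefore consists of pairwise adjacent vertices of $G^*$. $\square$

## References

[1] D. H. Ackley, G. E. Hinton, and T. J. Sejnowski, "A learning algorithm for Boltzmann machines," *Cognitive Sci.*, vol. 9, pp. 147–169, 1985.

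[2] F. X. Albizuri, A. d'Anjou, M. Graña, and P. Larrañaga, "Structure of the high-order Boltzmann machine from independence maps," *IEEE Trans. Neural Networks*, vol. 8, no. 6, pp. 1351–1358, 1997.

[3] G. A. Dirac, "On rigid circuit graphs," *Abh. Math. Sem. Univ. Hamburg*, vol. 25, pp. 71–76, 1961.

[4] W.-Y. Lam, B. Andrews, and J. Ramsey, "Greedy relaxations of the sparsest permutation algorithm," in *Proc. 38th Conf. Uncertainty in Artificial Intelligence*, 2022, arXiv:2206.05421.

[5] S. L. Lauritzen, *Graphical Models*. Oxford, U.K.: Clarendon Press, 1996.

[6] T. A. McKee and E. R. Scheinerman, "On the chordality of a graph," *J. Graph Theory*, vol. 17, pp. 221–232, 1993.

[7] J. Pearl, *Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference*. San Mateo, CA: Morgan Kaufmann, 1988.

[8] J. Pearl and A. Paz, "Graphoids: A graph-based logic for reasoning about relevance relations," Univ. California, Los Angeles, Tech. Rep. 850038 (R-53), 1985.

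[9] G. Raskutti and C. Uhler, "Learning directed acyclic graph models based on sparsest permutations," *Stat*, vol. 7, e183, 2018.

[10] F. S. Roberts, "On the boxicity and cubicity of a graph," in *Recent Progress in Combinatorics*, W. T. Tutte, Ed. New York: Academic, 1969, pp. 301–310.

[11] T. J. Sejnowski, "Higher-order Boltzmann machines," in *Neural Networks for Computing*, AIP Conf. Proc. 151, J. S. Denker, Ed., 1986, pp. 398–403.

[12] T. Verma and J. Pearl, "Causal networks: Semantics and expressiveness," in *Proc. 4th Workshop Uncertainty in Artificial Intelligence*, 1988, arXiv:1304.2379.
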